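\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Switching curves for a flexible server in two station tandem systems with arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs arrive in a Poisson stream to two exponential stations in tandem. Each station has a dedicated server, a flexible server can work at either, and holding costs are linear. The flexible server is known to follow a switching curve when there are no arrivals, or no dedicated server upstream. We prove this structure with arrivals and both dedicated servers, for the discounted cost and, below capacity, for the average cost. When holding a job is at least as expensive upstream, the result holds for all rates under full collaboration. It also holds under partial collaboration if the flexible server is not slower upstream than downstream and the rate lost by collaborating upstream satisfies an explicit bound. When holding is cheaper upstream, idling becomes a second decision. For fully collaborative servers we show that two switching curves determine an optimal policy if the flexible server has the same rate in both stations, or if an explicit inequality between the arrival rate and the ratio of the holding costs is satisfied. In the latter case the policy has the two-threshold form that Papachristos and Pandelis conjectured for systems without arrivals.
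\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} ask where a cross-trained worker should be placed in a two-station line that is continually fed with new jobs and has a specialist at each station. The worker can reduce the backlog upstream, which also keeps the downstream specialist supplied, or can push jobs out of the system. One expects the worker to go downstream when the queue there exceeds a threshold, and to stay there when another job is passed down the line. A policy of this kind is called \emph{transition monotone}. It is described by a switching curve with slope at least $-1$.

For clearing systems, which have no arrivals, this structure was established by Farrar \cite{Farrar1},\cite{Farrar2} and extended by Wu, Lewis, and Veatch \cite{Wu1} and Pandelis \cite{PMMOR},\cite{PPEIS}. Pandelis \cite{PNRL} treated servers that cannot share a job. Papachristos and Pandelis \cite{PP} treated \emph{partially collaborative} servers, which lose speed when they share one. They also allowed the upstream server to idle and conjectured that the optimal clearing policy then has two thresholds.

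With arrivals, Ahn, Duenyas, and Lewis \cite{Ahn} studied two flexible servers and no dedicated ones. Wu, Down, and Lewis \cite{Wu2} and Pandelis \cite{PORL} proved transition monotonicity when there is no dedicated server upstream. Papachristos and Pandelis \cite{PP2} later derived structural properties for the system with both dedicated servers under the discounted and average cost criteria. We have had access only to the abstract of \cite{PP2}, which does not specify these properties, so we cannot exclude some overlap with it.

The usual approach to switching curves in open networks is to propagate multimodularity of the value function \cite{RVW},\cite{Hajek},\cite{WS},\cite{Koole}. Here the value function need not be multimodular (Example 1). The proofs for clearing systems avoid this problem by starting from an explicit formula for the cost when the upstream station is empty, and arrivals remove that formula.

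In this paper we replace multimodularity by a weaker system of six linear inequalities and propagate it from one arrival to the next. Let $h_1,h_2$ be the upstream and downstream holding cost rates. We obtain the following results for the discounted cost and, below capacity, for the average cost.
\begin{itemize}
\item For $h_1\geq h_2$ and full collaboration, a non-idling transition monotone policy is optimal, with no condition on the rates. The same holds under partial collaboration if the flexible server is not slower upstream than downstream and the upstream loss of speed satisfies (\ref{loss}) (Theorem 1).
\item For full collaboration and a flexible server with the same rate in both stations, as in \cite{Farrar2},\cite{Wu1},\cite{Wu2}, two transition monotone curves determine the allocation and the idling decision, for all holding costs (Theorem 2).
\item For full collaboration and arbitrary service rates, the two-threshold structure conjectured in \cite{PP} holds with arrivals if $h_1/h_2$ is below the bound (\ref{ratio}), which tends to 1 in light traffic (Theorem 3).
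\end{itemize}
For the discounted cost and full collaboration, the first two results extend to Markov-modulated batch arrivals and server failures (Theorem 4).

Section II sets up the model, Section III contains the results, and Section IV lists the cases that remain open. The longer proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}
Jobs join Station 1 according to a Poisson process of rate $\lambda>0$, continue to Station 2, and then leave. A job in Station $i$ costs $h_i>0$ per unit of time. Service times in Station $i$ are exponential, with rate $\nu_i>0$ for the dedicated server and $\mu_i>0$ for the flexible server. Preemption, idling, and moving the flexible server are free. Two servers that share a job in Station $i$ work at rate $\nu_i+\xi_i$, where
\[
\xi_i\geq0,\qquad 0\leq\eps_i:=\mu_i-\xi_i\leq\nu_i .
\]
Collaboration is \emph{full} if $\eps_1=\eps_2=0$. The flexible server can therefore add the rate $m_i(j)$ to Station $i$ when that station holds $j$ jobs, where $m_i(0)=0$, $m_i(1)=\xi_i$, and $m_i(j)=\mu_i$ for $j\geq2$.

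The state is $x=(x_1,x_2)$ and the cost rate is $h(x)=h_1x_1+h_2x_2$. An arrival and completions in Stations 1 and 2 change the state by
\[
a=(1,0),\qquad b=(-1,1),\qquad c=(0,-1),
\]
respectively. Note that $b+c=-a$. The \emph{rank} of $x$ is $2x_1+x_2$, and every completion lowers it by one. We write $t^+=\max(t,0)$ and $t^-=\min(t,0)$. For a function $V$ of the state let
\[
f(x)=V(x)-V(x+b),\qquad g(x)=V(x)-V(x+c),
\]
with $f(x)=0$ if $x_1=0$ and $g(x)=0$ if $x_2=0$. (The function $g$ of \cite{PP} has the opposite sign.) The maximum of $\rho_1f(x)+\rho_2g(x)$ over the feasible service rates $(\rho_1,\rho_2)$ is
\begin{equation}\label{S}
S(x)=\nu_1f^+(x)+\nu_2g^+(x)+\max\{m_1(x_1)f^+(x),\,m_2(x_2)g^+(x)\}.
\end{equation}
Quantities formed from a function $W$ instead of $V$ carry the subscript $W$.

We identify the problem with its uniformized version \cite{Serfozo}. Let $V_\alpha$ be the minimum expected cost at discount rate $\alpha>0$, and put $\beta=\alpha+\lambda$. Then $V=V_\alpha$ satisfies
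\begin{equation}\label{OE}
\beta V(x)+S(x)=h(x)+\lambda V(x+a),
\end{equation}
and a stationary policy whose rates attain $S(x)$ in every state is optimal. We study (\ref{OE}) through the equation
\begin{equation}\label{res}
\beta V(x)+S(x)=W(x),
\end{equation}
which describes a clearing system with cost rate $W$ and discount rate $\beta$. Its left side is continuous and increasing in $V(x)$ with slope at least $\beta$, and otherwise involves only states of lower rank. Hence it has a unique solution $V=\R W$. Define $TV=\R(h+\lambda V(\cdot+a))$, and let $\|\cdot\|$ be the supremum norm.

\begin{lemma}
i) $\|\R W-\R W'\|\leq\|W-W'\|/\beta$. If $\|V_0-h/\alpha\|<\infty$, then $T^nV_0\rightarrow V_\alpha$.\\
ii) If $W$ is nondecreasing in $x_1$ and $x_2$, so is $V=\R W$. If in addition $f_W\geq0$, then $f\geq0$.
\end{lemma}
\begin{IEEEproof}
$S(x)$ is nonincreasing in $V(x+b)$ and $V(x+c)$, so $\R$ preserves order. Also $\R(W+t)=\R W+t/\beta$ for constant $t$. This gives the inequality, so $T$ contracts by the factor $\lambda/\beta$. We have $TV_\alpha=V_\alpha$, and $\|V_\alpha-h/\alpha\|<\infty$ because the drift of the cost rate is bounded. This proves (i).

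For (ii) use induction on the rank, and suppose that $V(x)<V(x')$, where $x'$ is $x+c$, $x-a$, or, for the last claim, $x+b$. By the induction hypothesis, $g(x)<0$ and $f(x)\leq f(x')$ in the first case, while $f(x)<0$ and $g(x)\leq g(x')$ in the other two. In each case $S(x)\leq S(x')$, which contradicts (\ref{res}).
\end{IEEEproof}

\begin{lemma}
If $s\geq s'$ and $s-t\geq(s'-t')^+$, then $s^+-t^+\geq\max\{0,(s')^+-(t')^+\}$.
\end{lemma}
\begin{IEEEproof}
The left side equals $\min\{s^+,s-t\}$, and the right side is at most $\min\{(s')^+,(s'-t')^+\}$.
\end{IEEEproof}

Every statement about the \emph{average} cost assumes that the arrival rate is below capacity:
\begin{equation}\label{cap}
\lambda<\max_{0\leq\theta\leq1}\min\{\nu_1+\theta\mu_1,\ \nu_2+(1-\theta)\mu_2\}.
\end{equation}

\begin{proposition}
Under (\ref{cap}), a pointwise limit of stationary $\alpha_n$-discount optimal policies, $\alpha_n\downarrow0$, is average cost optimal.
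\end{proposition}
\begin{IEEEproof}
For countably many states, finite action sets, and nonnegative costs, the conclusion holds if $\alpha V_\alpha(0)$ is bounded and $0\leq V_\alpha(x)-V_\alpha(0)\leq B(x)<\infty$ uniformly in $\alpha$ \cite[Theorem 7.2.3]{Sennott}. The lower bound follows from Lemma 1.

Take $\theta$ attaining the maximum in (\ref{cap}). Consider the non-idling policy that, at every step, sends the flexible server upstream with probability $\theta$. Its stationary law $\pi$ has product form with geometric tails. Hence its average cost $J$ and its expected cost $B(x)$ of reaching $0$ from $x$ are finite. Then $V_\alpha(x)\leq B(x)+V_\alpha(0)$ and $\alpha V_\alpha(0)\leq\alpha\sum_x\pi(x)V_\alpha(x)\leq J$.
\end{IEEEproof}

Such limits exist by a diagonal argument. They preserve threshold structures, provided that infinite thresholds are allowed, and we allow them unless we say otherwise.

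\section{The Optimal Policy}
Define
\[
d(x)=\mu_1f(x)-\mu_2g(x),\qquad e(x)=m_1(x_1)f(x)-m_2(x_2)g(x).
\]
For $V=V_\alpha$ we have $g\geq0$. By (\ref{S}), the following policy is therefore optimal. The downstream dedicated server works whenever it has a job. For $x_1\geq1$, the upstream dedicated server works if and only if $f(x)\geq0$, and the flexible server goes upstream if and only if $e(x)\geq0$. Under full collaboration $e=d$.

For $x_1\geq1$ let $Q(x)=g(x+b)-g(x)$. The definitions give
\begin{align}
Q(x)&=f(x+c)-f(x), && x_1,x_2\geq1,\label{I1}\\
d(x+c)-d(x)&=\mu_1Q(x)+\mu_2[g(x)-g(x+c)], && x_1,x_2\geq1,\label{I2}\\
d(x)-d(x+b)&=\mu_2Q(x)+\mu_1[f(x)-f(x+b)], && x_1\geq1.\label{I3}
\end{align}
Let $\K$ be the class of functions $V$ that are nondecreasing in both variables and satisfy
\begin{align}
g(x)&\geq g(x-a), && x_1\geq1,\tag{K1}\\
f(x)&\geq f(x-a), && x_1\geq2,\tag{K2}\\
g(x)&\geq g(x+c), && x_2\geq1,\tag{K3}\\
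f(x)&\geq f(x+b), && x_1\geq2,\tag{K4}\\
d(x+c)&\geq d(x), && x_1,x_2\geq1,\tag{K5}\\
d(x)&\geq d(x+b), && x_1\geq2.\tag{K6}
\end{align}
We use two subclasses. In $\K_+$ we also require $f\geq0$, and (K6) for $x_1=1$. In $\K_Q$ we also require $Q\geq0$. Multimodularity consists of (K1), (K2), and $Q\geq0$. The last of these inequalities can fail.

\begin{example}
Let $\nu_i=1$, $\mu_i=\xi_i=2$, $h_1=2$, and $h_2=1$. For $\alpha=\lambda=0$ the optimal costs are $V(0,1)=1/3$, $V(0,2)=V(1,0)=1$, and $V(1,1)=7/4$. Hence $Q(1,1)=-1/12$. By continuity the sign is the same for small $\alpha>0$ and sufficiently small $\lambda>0$.
\end{example}

\begin{lemma}
The classes $\K$, $\K_+$, and $\K_Q$ are closed under nonnegative linear combinations, pointwise limits, and the shift $V\mapsto V(\cdot+a)$. Moreover $h\in\K_Q$, and $h\in\K_+$ if $h_1\geq h_2$.
\end{lemma}
\begin{IEEEproof}
Everything is immediate except (K6) at $x_1=1$ for the shift of $V\in\K_+$. There the required quantity equals $d(x+a)-d(x+a+b)+\mu_1f(x+a+b)$, which is nonnegative.
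\end{IEEEproof}

By Lemmas 1 and 3, $V_\alpha$ belongs to any of these classes that contains $h$ and is preserved by $\R$.

\subsection{Optimality of non-idling policies}
In this section $h_1\geq h_2$. For partially collaborative servers we assume
\begin{equation}\label{loss}
\mu_1\geq\mu_2,\qquad(\mu_1-\xi_1)(\alpha+\lambda+\nu_1+\xi_1+\nu_2)<\nu_1\nu_2,
\end{equation}
with $\alpha=0$ for the average cost. The first condition also appears in \cite[Theorem 1]{PP}. The second holds automatically when collaboration is full in Station 1. There is no further condition on $\xi_2$.

\begin{lemma}
If collaboration is full or (\ref{loss}) holds, then $\R$ maps $\K_+$ into itself.
\end{lemma}

The proof distinguishes states by the sign of $Q$. Where $Q\geq0$ we prove the convexity properties (K3) and (K4), and (\ref{I2})--(\ref{I3}) then give (K5) and (K6). Where $Q<0$ the implication is reversed: we prove (K5) and (K6) from a recursion for $d$, and convexity follows.

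\begin{theorem}
Assume $h_1\geq h_2$, and either full collaboration or (\ref{loss}). For the discounted cost, and for the average cost under (\ref{cap}), there is a non-idling optimal policy of the following form. For each $x_1\geq1$ there is a threshold $t(x_1)\geq1$ such that the flexible server works in Station 1 when $x_2<t(x_1)$ and in Station 2 otherwise. Moreover,
\[
t(x_1+1)\geq t(x_1)-1.
\]
\end{theorem}
\begin{IEEEproof}
By Lemmas 1, 3, and 4, $V_\alpha\in\K_+$. In particular $f\geq0$, so idling is unnecessary. For $x_1\geq1$ and $x_2\geq2$,
\begin{equation}\label{e1}
e(x+c)-e(x)\geq m_1(x_1)Q(x)+\mu_2[g(x)-g(x+c)]\geq0,
\end{equation}
because the middle expression is a convex combination of $d(x+c)-d(x)$ and $\mu_2[g(x)-g(x+c)]$. Together with $e(x_1,0)\geq0$, this gives the threshold. For $x_1\geq2$ and $x_2\geq1$,
\begin{equation}\label{e2}
e(x)\geq d(x)\geq d(x+b)\geq e(x+b),
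\end{equation}
which gives the bound on the slope. If (\ref{loss}) holds at $\alpha=0$, it holds for small $\alpha>0$. Proposition 1 therefore covers the average cost.
\end{IEEEproof}

Some restriction on partial collaboration is to be expected, since the slope bound fails in the clearing system of \cite[Example 1]{PP}. We do not claim that (\ref{loss}) is necessary.

\subsection{Optimality of idling policies}
When $h_1<h_2$ it may pay to hold jobs upstream, so the signs of both $d$ and $f$ matter. Collaboration is full throughout this section. We first take $\mu_1=\mu_2$. In that case (K1)--(K6) are inequalities of the kind satisfied by integrally convex functions \cite{FT}, written in the basis $b,c$.

\begin{lemma}
If collaboration is full and $\mu_1=\mu_2$, then $\R$ maps $\K$ into itself.
\end{lemma}

\begin{theorem}
Assume full collaboration and $\mu_1=\mu_2$, with arbitrary $h_1,h_2>0$. For the discounted cost, and for the average cost under (\ref{cap}), there is an optimal policy with thresholds $t_1(x_1)\geq0$ and $s(x_2)\geq0$ such that, for $x_1\geq1$:\\
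i) The flexible server works in Station 1 if and only if $x_2<t_1(x_1)$, and $t_1(x_1+1)\geq t_1(x_1)-1$.\\
ii) The dedicated server of Station 1 idles if and only if $x_1\leq s(x_2)$, and $s(x_2+1)\geq s(x_2)-1$.\\
iii) Whenever that server idles, the flexible server is assigned to Station 2.
\end{theorem}
\begin{IEEEproof}
By Lemmas 1, 3, and 5, $V_\alpha\in\K$. Part (i) follows from (K5) and (K6), and part (ii) from (K2) and (K4). Part (iii) holds because $f<0$ implies $d<0$. Proposition 1 covers the average cost.
\end{IEEEproof}

We now allow $\mu_1\neq\mu_2$. Let
\[
\tau=\frac1{\nu_1+\mu_1}+\frac1{\nu_2+\mu_2},
\]
the least mean time in which a single job can cross the line. We show that a large enough downstream cost restores multimodularity. The next lemma gives a condition under which $\R$ preserves it, and the one after supplies the bound that verifies the condition.

\begin{lemma}
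Assume full collaboration, $W\in\K_Q$, and $V=\R W$. If $\beta f(x)>f_W(x)$ whenever $f(x)>0$, then $V\in\K_Q$.
\end{lemma}

\begin{lemma}
Assume full collaboration, $0\leq\lambda\tau<1$, and $V=V_\alpha\in\K_Q$. Then $f(x+a)-f(x)\leq h_1\tau/(1-\lambda\tau)$ for all $x$.
\end{lemma}

\begin{theorem}
Assume full collaboration and
\begin{equation}\label{ratio}
h_1<(1-\lambda\tau)h_2 .
\end{equation}
For the discounted cost, and for the average cost under (\ref{cap}), there is an optimal policy with finite thresholds $0\leq t_1(x_1)\leq t_2(x_1)$, $x_1\geq1$, of the following form. The flexible server works in Station 1 if and only if $x_2<t_1(x_1)$. The dedicated server of Station 1 idles if and only if $x_2\geq t_2(x_1)$. Moreover, $t_1(x_1+1)\geq t_1(x_1)-1$ and $t_2$ is nondecreasing.
\end{theorem}
\begin{IEEEproof}
Put $L=h_1\tau/(1-\lambda\tau)$ and $\eta=h_2-h_1-\lambda L$. By (\ref{ratio}), $\eta>0$. Fix $\alpha$ and let $V^\ell$ be the discounted value function for arrival rate $\ell\in[0,\lambda]$. An additional job can be left unserved forever, so
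\begin{equation}\label{lip}
0\leq V^\ell(x+a)-V^\ell(x)\leq h_1/\alpha .
\end{equation}
We raise $\ell$ from $0$ to $\lambda$ in small steps. Lemma 6 with $W=h$ gives $V^0\in\K_Q$.

Suppose that $V^\ell\in\K_Q$, and let $\ell<\ell'\leq\lambda$. Form $\beta$, $\R$, and $T$ with arrival rate $\ell'$, and set $V_n=T^nV^\ell$. Observe that
\[
V^\ell=\R\big(h+\ell V^\ell(\cdot+a)+(\ell'-\ell)V^\ell\big).
\]
Lemma 1 and (\ref{lip}) give $\|V_1-V_0\|\leq(\ell'-\ell)h_1/(\alpha\beta)$. Hence $\|V_n-V_0\|\leq\delta:=(\ell'-\ell)h_1/\alpha^2$ for all $n$. Let $f_n$ be formed from $V_n$ and let $W=h+\ell'V_n(\cdot+a)$. If $f_{n+1}(x)>0$, then Lemma 7 applied to $V^\ell$ gives
\[
\beta f_{n+1}(x)-f_W(x)\geq h_2-h_1-\ell'[f_n(x+a)-f_{n+1}(x)]\geq\eta-4\lambda\delta .
\]
The right side is positive when $\ell'-\ell<\eta\alpha^2/(4\lambda h_1)$. For such a step, Lemmas 3 and 6 show that every $V_n$ lies in $\K_Q$, and so does the limit $V^{\ell'}$. The admissible step size does not depend on $\ell$, so $V_\alpha\in\K_Q$.

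The claims about $t_1$ now follow as in Theorem 2. By (\ref{I1}) and (K2), $f$ is nonincreasing in $x_2$ and nondecreasing in $x_1\geq1$. This gives a nondecreasing $t_2\geq t_1$.

Finally, if $x_1\geq1$ and $f(x)\geq0$, then (K4), (\ref{OE}), and Lemma 7 give
\[
(\nu_2+\mu_2)Q(x)\geq S(x+b)-S(x)=h_2-h_1+\alpha f(x)-\lambda[f(x+a)-f(x)]\geq\eta .
\]
Since $f(x_1,0)\leq Lx_1$, we obtain $t_2(x_1)\leq1+(\nu_2+\mu_2)Lx_1/\eta$. This bound does not involve $\alpha$, so Proposition 1 completes the proof.
\end{IEEEproof}

\subsection{Modulated arrivals and server failures}
Let $\omega$ be an observed, uncontrolled environment with finitely many states. At rate $\gamma(\omega,\omega',j)$ it moves to $\omega'$ and brings $j\geq0$ jobs to Station 1, where $j$ is bounded and $\omega'=\omega$ is allowed. In environment $\omega$ the dedicated servers have rates $\nu_i(\omega)\geq0$ and the flexible server has rates $\sigma(\omega)\mu_i$, where $\sigma(\omega)\geq0$. This covers Markov-modulated batch arrivals, phase-type interarrival times, and exogenous failures of any server.

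\begin{theorem}
Consider this model with full collaboration and discounted cost. The conclusion of Theorem 1 holds if $h_1\geq h_2$, and that of Theorem 2 holds if $\mu_1=\mu_2$, with thresholds that depend on $\omega$.
\end{theorem}
\begin{IEEEproof}
Form $\R_\omega$ with the service rates of $\omega$ and with $\beta=\alpha+\sum_{\omega',j}\gamma(\omega,\omega',j)$. As in Lemma 1, the value function is the limit of the iteration
\[
V_{n+1}(\cdot,\omega)=\R_\omega\Big(h+\sum_{\omega',j}\gamma(\omega,\omega',j)V_n(\cdot+ja,\omega')\Big),\qquad V_0=h/\alpha .
\]
The classes $\K$ and $\K_+$ depend on the rates only through $\mu_1/\mu_2$, so they are the same for all $\omega$. Lemmas 4 and 5 extend to zero rates because $\R_\omega W(x)$ is continuous in the rates. With Lemma 3, the proofs of Theorems 1 and 2 now apply.
\end{IEEEproof}

\section{Conclusion}
Under full collaboration, the switching curve of the flexible server survives the introduction of arrivals when $h_1\geq h_2$, when $\mu_1=\mu_2$, and when (\ref{ratio}) holds. The only fully collaborative case we have not settled is $\mu_1\neq\mu_2$ with $1-\lambda\tau\leq h_1/h_2<1$. Under partial collaboration our result requires $h_1\geq h_2$ and (\ref{loss}).

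Two stronger properties also remain open. We have not shown that the curve of the flexible server is nondecreasing. Outside (\ref{ratio}), we have not shown that the idling decision of Theorem 2 has a threshold in $x_2$ as well as in $x_1$.

\appendix
\section*{Proof of Lemma 4}
Let $W\in\K_+$ and $V=\R W$. By Lemma 1, $V$ is nondecreasing and $f\geq0$. Write
\[
S=\nu_1f^++\nu_2g+M,\qquad M(x)=\max\{m_1(x_1)f^+(x),\,m_2(x_2)g(x)\}.
\]
We fix $x$, assume (K1)--(K6) at all states of lower rank, and prove them at $x$. In each step we suppose that one of them fails. By (\ref{res}), $\beta$ times the corresponding negative difference equals the same difference for $W$, which is nonnegative, plus a remainder that involves $S$. We reach a contradiction by showing that the remainder is nonnegative.

Steps 1--3 are written with $f^+$ so that they can be reused. Under full collaboration they need only $W\in\K$. Note that $f^+(w)\geq f^+(w-a)$ and $f^+(w)\geq f^+(w+b)$ hold trivially when $w_1=1$.

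\emph{Step 1: (K1).} We may assume $x_1,x_2\geq1$. Put $x'=x-a$ and suppose that $g(x)<g(x')$. The remainder is $\Delta S$, where
\[
\Delta\phi=[\phi(x+c)-\phi(x)]-[\phi(x'+c)-\phi(x')].
\]
By (K1) at $x+c$, $\Delta g\geq0$. By (K3) at $x+b$, $Q(x)>g(x+b)-g(x')\geq0$. If $x_1\geq2$, then $Q(x)\geq Q(x')$ by (K1) at $x+b$, and $f(x+c)\geq f(x'+c)$ by (K2) at $x+c$. Lemma 2 and (\ref{I1}) now give
\begin{equation}\label{fp}
f^+(x+c)-f^+(x)\geq[f^+(x'+c)-f^+(x')]^+ .
\end{equation}
This also holds for $x_1=1$, where the right side is zero. In particular $\Delta f^+\geq0$.

It remains to show $\Delta M\geq0$. If $M(x)=m_2(x_2)g(x)$, then $M(x)\leq M(x')$, and $M(x+c)\geq M(x'+c)$ by (K1) and (K2). Otherwise
\[
M(x+c)-M(x)\geq m_1(x_1)[f^+(x+c)-f^+(x)],
\]
while (K3) at $x'$ gives
\[
M(x'+c)-M(x')\leq m_1(x_1-1)[f^+(x'+c)-f^+(x')]^+ .
\]
So $\Delta M\geq0$ by (\ref{fp}).

\emph{Step 2: (K2).} Let $x_1\geq2$, put $x'=x-a$, and suppose that $f(x)<f(x')$. The remainder is $\Delta S$, where now
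\[
\Delta\phi=[\phi(x+b)-\phi(x)]-[\phi(x'+b)-\phi(x')].
\]
We have $Q(x)\geq Q(x')^+$. For $x_2\geq1$ this follows from (\ref{I1}) with (K4) and (K2) at $x+c$. For $x_2=0$ it follows from (K1) at $x+b$. Thus $\Delta g\geq0$. Also $\Delta f^+\geq f^+(x+b)-f^+(x'+b)\geq0$.

If $M(x)=m_2(x_2)g(x)$, then
\[
M(x+b)-M(x)\geq m_2(x_2)Q(x)+[m_2(x_2+1)-m_2(x_2)]\,g(x+b)\geq0 .
\]
Because $f^+(x'+b)\leq f^+(x')$, the difference $M(x'+b)-M(x')$ is at most the positive part of the middle expression evaluated at $x'$. That expression is no larger at $x'$ than at $x$, so $\Delta M\geq0$.

Otherwise $M(x)=\mu_1f^+(x)\leq M(x')+\eps_1f^+(x')\one(x_1=2)$, and $M(x+b)\geq M(x'+b)$. Hence $\Delta S\geq0$ unless $x_1=2$ and $\eps_1>0$. In that case, with $w=x+b=(1,x_2+1)$,
\begin{equation}\label{def}
\Delta S\geq\nu_1f(w)-\eps_1f(w+c).
\end{equation}
We can write $S(w)=\rho_1f(w)+\rho_2g(w)$ with $\rho_1\leq\nu_1+\xi_1$ and $\nu_2\leq\rho_2\leq\nu_2+\mu_2$. Since $f_W\geq0$ and $S(w+b)=(\nu_2+\mu_2)g(w+b)$, equations (\ref{res}) and (\ref{I1}) give
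\[
\beta f(w)\geq S(w+b)-S(w)\geq\rho_2[f(w+c)-f(w)]-\rho_1f(w).
\]
Therefore $f(w)\geq\nu_2f(w+c)/(\beta+\nu_1+\xi_1+\nu_2)$. By (\ref{loss}), the right side of (\ref{def}) is nonnegative.

\emph{Step 3: (K3)--(K6) when $x_1=0$ or $Q(x)\geq0$.} For (K3) we may assume $x_2\geq2$. Put $w=x+c$ and suppose that $g(x)<g(w)$. The remainder is $2S(w)-S(x)-S(w+c)$. We know that $g(w+c)\leq g(w)$. If $x_1\geq1$, then $f(w)-f(x)=Q(x)\geq0$, and by Step 1
\[
f(w)-f(w+c)=g(w)-g(x-a)\geq g(w)-g(x)>0 .
\]
So among the three states, both $f$ and $g$ are largest at $w$. Consequently
\[
S(x)\leq S(w)+\eps_2g(w)\one(x_2=2),\qquad S(w+c)\leq S(w)-\nu_2g(w)\one(x_2=2).
\]
The remainder is nonnegative because $\eps_2\leq\nu_2$.

For (K4) let $x_1\geq2$, put $w=x+b$, and suppose that $f(x)<f(w)$. The remainder is $2S(w)-S(x)-S(w+b)$. We have $f^+(w+b)\leq f^+(w)$ and $g(w)-g(x)=Q(x)\geq0$. By Step 2,
\[
g(w)-g(w+b)=f(w)-f(x-a)\geq f(w)-f(x)>0 .
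\]
Again $f^+$ and $g$ are largest at $w$, so
\begin{align*}
S(x)&\leq S(w)+\eps_1f^+(w)\one(x_1=2)-\nu_2g(w)\one(x_2=0),\\
S(w+b)&\leq S(w)-\nu_1f^+(w)\one(x_1=2)+\eps_2g(w)\one(x_2=0).
\end{align*}
The remainder is nonnegative because $\eps_i\leq\nu_i$. Now (\ref{I2}) and (\ref{I3}) give (K5) and (K6). When $f\geq0$, this includes (K6) for $x_1=1$.

\emph{Step 4: (K3)--(K6) when $Q(x)<0$.} Here $x_1,x_2\geq1$. By (\ref{I2}) and (\ref{I3}) it suffices to prove (K5) and (K6). Let $\kappa=\nu_1\mu_2+\nu_2\mu_1+\mu_1\mu_2$ and define
\[
p=\mu_1S-\kappa g,\qquad q=\kappa f-\mu_2S,\qquad r=p+q .
\]
From (\ref{res}) and (\ref{I1}) we obtain
\begin{equation}\label{rec}
\beta d(w)-d_W(w)=
\begin{cases}
p(w+b)+q(w+c)-r(w), & w_1,w_2\geq1,\\
p(w+b)+\kappa g(w+b)-p(w), & w_1\geq1,\ w_2=0,\\
q(w+c)-q(w), & w_1=0,\ w_2\geq1 .
\end{cases}
\end{equation}
Away from the boundaries this is the type of recursion used for clearing systems in \cite{PPEIS},\cite{PP}. By (\ref{rec}), the remainders for (K5) and (K6) are
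\begin{align*}
\Sigma_5&=[r(x)-r(x+c)]+[p(x-a)-p(x+b)]+Z,\\
\Sigma_6&=[r(x+b)-r(x)]+[p(x+b)-p(x+2b)]\one(x_1\geq2)+[q(x+c)-q(x-a)],
\end{align*}
where $Z=q(x+2c)-q(x+c)$ if $x_2\geq2$, and $Z=\kappa g(x-a)$ if $x_2=1$. Since $f\geq0$, at any state $w$ we have
\begin{equation}\label{pq}
p=\nu_1d+\mu_1e^+-\mu_1\eps_2\,g\,\one(w_2=1),\qquad
q=\nu_2d+\mu_2e^-+\mu_2\eps_1f\,\one(w_1=1).
\end{equation}

Under full collaboration $e=d$, so $p$, $q$, and $r$ are nondecreasing functions of $d$ alone. The first bracket of each remainder is then nonnegative because the inequality in question is supposed to fail. The other terms are nonnegative by the induction hypothesis, with (K3) taking the place of (K5) at $x+b$ when $x_1=1$. This completes the proof for full collaboration.

From now on assume (\ref{loss}), so that $\mu_1\geq\mu_2$. The induction hypothesis gives (\ref{e1}) and (\ref{e2}) at states of lower rank. Also $e^+(w)=0$ if $w_1=0$, and $e^-(w)=0$ if $w_2=0$. With $u=M-\mu_2g$ we have
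\begin{equation}\label{r}
r=(\nu_1+\nu_2+\mu_2)d+(\mu_1-\mu_2)u,\qquad
u=\max\{d-\eps_1f\,\one(w_1=1),\ -\eps_2\,g\,\one(w_2=1)\}.
\end{equation}

We begin with (K6). For $w_1=1$ and $w_2\geq1$,
\begin{equation}\label{col}
d(w)-d(w+b)=(\mu_1-\mu_2)f(w)+\mu_2f(w+c)\geq0,
\end{equation}
so we may take $x_1\geq2$. Suppose that $d(x)<d(x+b)$. By (\ref{pq}) and (\ref{r}), the three brackets of $\Sigma_6$ are at least
\[
-(\mu_1-\mu_2)\eps_1f(x+b)\one(x_1=2),\qquad\nu_1[d(x+b)-d(x+2b)],\qquad-\mu_2\eps_1f(x-a)\one(x_1=2),
\]
respectively. Using (\ref{col}) at $w=x+b$ when $x_1=2$, we get
\[
\Sigma_6\geq(\nu_1-\eps_1)[d(x+b)-d(x+2b)]\geq0 .
\]

For (K5), suppose that $\zeta=d(x)-d(x+c)>0$, and put $\eps=\eps_1\one(x_1=1)$. The first entry of the maximum in (\ref{r}) changes by $\zeta+\eps Q(x)$ from $x+c$ to $x$. If $x_2\geq2$, the second entry does not decrease. If $x_2=1$, the first entry attains the maximum at $x+c$. In both cases $u(x)-u(x+c)\geq\eps Q(x)$, so
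\begin{equation}\label{rb}
r(x)-r(x+c)\geq(\nu_1+\nu_2+\mu_2)\zeta+(\mu_1-\mu_2)\eps Q(x).
\end{equation}
We claim that $Y=p(x-a)-p(x+b)+Z$ satisfies
\begin{equation}\label{Y}
Y\geq\eps\mu_2[g(x+b)-g(x+c)].
\end{equation}
There are four cases.
\begin{itemize}
\item If $x_1\geq2$ and $x_2\geq2$, then $p(x-a)\geq p(x+b)$ and $Z\geq0$ by (\ref{pq}), (K5), and (\ref{e1}).
\item If $x_1\geq2$ and $x_2=1$, the same facts give $Y\geq(\kappa-\mu_1\eps_2)g(x-a)\geq0$.
\item If $x_1=1$ and $x_2\geq2$, then $p(x-a)-p(x+b)=\nu_1\mu_2[g(x+b)-g(x-a)]\geq0$ and $Z\geq\eps_1\mu_2Q(x+c)=\eps_1\mu_2[g(x-a)-g(x+c)]$. Add these and use $\nu_1\geq\eps_1$.
\item If $x=(1,1)$, then $Y=\mu_1S(0,1)+\nu_1\mu_2g(x+b)$ and $g(x+c)=0$.
\end{itemize}
By (\ref{I2}), the right side of (\ref{Y}) equals $-\eps[\zeta+(\mu_1-\mu_2)Q(x)]$. Adding (\ref{rb}) gives $\Sigma_5\geq(\nu_1+\nu_2+\mu_2-\eps)\zeta\geq0$. This completes the induction.

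\section*{Proof of Lemma 5}
Write $\mu=\mu_1=\mu_2$. By Lemma 1, $V=\R W$ is nondecreasing, and Steps 1--3 above apply unchanged. It remains to prove (K6) and (K5) at a state $x$ with $Q(x)<0$, so that $x_1,x_2\geq1$. For $w_1,w_2\geq1$, identities (\ref{I2}) and (\ref{I3}) become
\begin{equation}\label{eq}
d(w+c)-d(w)=\mu[g(w+b)-g(w+c)],\qquad d(w)-d(w+b)=\mu[f(w+c)-f(w+b)].
\end{equation}
Repeating the calculation of (\ref{rec}) with the term $\nu_1f^+$ kept separate gives
\begin{equation}\label{rec2}
(\beta+\nu_2+\mu)d(w)=G(w)-\nu_1\mu N(w),
\end{equation}
where
\[
G(w)=d_W(w)+\mu d^+(w+b)+\nu_2d(w+c)+\mu d^-(w+c),\qquad N(w)=f^+(w+c)-f^+(w+b).
\]
Recall that $d^+=0$ when Station 1 is empty. The induction hypothesis therefore gives $G(x)\geq G(x+b)$ if $x_1\geq2$, and $G(x+c)\geq G(x)$ if $x_2\geq2$.

Suppose that $x_1\geq2$ and (K6) fails at $x$. Then $N(x)\leq0$ by (\ref{eq}). On the other hand $N(x+b)\geq0$, by (K6) at $x+b$ if $x_1\geq3$ and because $f(x+2b)=0$ if $x_1=2$. So (\ref{rec2}) gives $d(x)\geq d(x+b)$, a contradiction.

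For $x_2=1$, (K5) is immediate from (\ref{eq}). Suppose that $x_2\geq2$ and (K5) fails, that is, $g(x+b)<g(x+c)$. By (\ref{I1}) and (K3) at $x+b$,
\[
f(x+c)-f(x+2c)=g(x+c)-g(x-a)>g(x+b)-g(x-a)\geq0 .
\]
If $x_1\geq2$, then (K5) at $x+b$ gives
\[
f(x+b)-f(x-a)=g(x+b)-g(x+2b)\leq g(x+b)-g(x-a),
\]
and (K6) at $x$, just proved, gives $f(x+c)\geq f(x+b)$. Lemma 2 then yields
\[
f^+(x+c)-f^+(x+2c)\geq f^+(x+b)-f^+(x-a).
\]
This also holds for $x_1=1$, where the right side is zero. It says that $N(x)\geq N(x+c)$. So (\ref{rec2}) gives $d(x+c)\geq d(x)$, a contradiction.

\section*{Proof of Lemma 6}
Add $Q\geq0$ to the induction hypothesis. By Lemma 1 and Steps 1--3 of the proof of Lemma 4, we only have to exclude $Q(x)<0$. Suppose that it holds. Then $x_1,x_2\geq1$, $g(x+b)<g(x)$, and $f(x+c)<f(x)$. If $x_1\geq2$, Step 2 and $Q(x+b)\geq0$ give $f(x)\geq f(x-a)\geq f(x+b)$. In every case, $f^+$ is at most $f^+(x)$ at each of the states $x+b$, $x+c$, and $x-a$.

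If $f(x)>0$, we use $S(x+b)\leq S(x)$. By (\ref{res}) it gives $\beta f(x)\leq f_W(x)$, contrary to the hypothesis.

If $f(x)\leq0$, then $S=(\nu_2+\mu_2)g$ at $x$ and at the three states above. Hence
\[
(\beta+\nu_2+\mu_2)Q(x)=Q_W(x)+(\nu_2+\mu_2)Q(x+c)\geq0,
\]
again a contradiction.

\section*{Proof of Lemma 7}
For $x_1\geq2$ let $A(x)=V(x)-2V(x-a)+V(x-2a)$. Then
\begin{equation}\label{A}
A(x)=[f(x)-f(x-a)]+[g(x+b)-g(x+b-a)],
\end{equation}
and both brackets are nonnegative. By (\ref{lip}), $\bar A=\sup A$ is finite. Put $\Gamma=h_1+\lambda\bar A$. For $x_1\geq1$, (\ref{OE}) gives
\[
S(x)-S(x-a)=h_1-\alpha[V(x)-V(x-a)]+\lambda A(x+a)\leq\Gamma .
\]
Apply this at $(1,0)$ and at $(1,y+1)$. Using $Q\geq0$, we get for all $y\geq0$
\begin{equation}\label{bd}
f(1,y)\leq f(1,0)\leq\frac{\Gamma}{\nu_1+\mu_1},\qquad g(1,y+1)-g(0,y+1)\leq\frac{\Gamma}{\nu_2+\mu_2}.
\end{equation}

Fix $x$ with $x_1\geq2$ and let $(\rho_1,\rho_2)$ be optimal rates at $x-a$, with $\rho_2=0$ if $x_2=0$. Under full collaboration $S\geq\rho_1f+\rho_2g$ in every state, with equality at $x-a$. Taking second differences in (\ref{OE}) gives
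\[
\beta A(x)\leq\lambda A(x+a)+\rho_1[2f(x-a)-f(x)-f(x-2a)]+\rho_2[A(x+c)-A(x)].
\]
For $x_1\geq3$ the first bracket equals $A(x+b)-A(x)$. For $x_1=2$ it is at most $\tau\Gamma-A(x)$, by (\ref{A}) and (\ref{bd}). Therefore
\[
(\alpha+\lambda+\rho_1+\rho_2)A(x)\leq(\lambda+\rho_1+\rho_2)\max\{\bar A,\tau\Gamma\}.
\]
The rates are bounded and $\alpha>0$, so this forces $\bar A\leq\tau\Gamma$. It follows that $\Gamma\leq h_1/(1-\lambda\tau)$. Finally, $f(x+a)-f(x)\leq\tau\Gamma$ by (\ref{A}) when $x_1\geq1$, and by (\ref{bd}) when $x_1=0$.

\begin{thebibliography}{99}
\bibitem{PP} I. Papachristos and D. G. Pandelis, ``Optimal dynamic allocation of collaborative servers in two station tandem systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019. arXiv:1904.05571.
\bibitem{Farrar1} T. M. Farrar, ``Resource allocation in systems of queues,'' Ph.D. dissertation, Univ. of Cambridge, 1992.
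\bibitem{Farrar2} T. M. Farrar, ``Optimal use of an extra server in a two station tandem queueing network,'' \emph{IEEE Trans. Autom. Control}, vol. 38, 1993.
\bibitem{Wu1} C.-H. Wu, M. E. Lewis, and M. Veatch, ``Dynamic allocation of reconfigurable resources in a two-stage tandem queueing system with reliability considerations,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{PMMOR} D. G. Pandelis, ``Optimal use of excess capacity in two interconnected queues,'' \emph{Math. Methods Oper. Res.}, vol. 65, 2007.
\bibitem{PPEIS} D. G. Pandelis, ``Optimal control of flexible servers in two tandem queues with operating costs,'' \emph{Probab. Eng. Inf. Sci.}, vol. 22, 2008.
\bibitem{PNRL} D. G. Pandelis, ``Optimal control of noncollaborative servers in two-stage tandem queueing systems,'' \emph{Naval Res. Logist.}, vol. 61, 2014.
\bibitem{Ahn} H.-S. Ahn, I. Duenyas, and M. E. Lewis, ``Optimal control of a two-stage tandem queuing system with flexible servers,'' \emph{Probab. Eng. Inf. Sci.}, vol. 16, 2002.
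\bibitem{Wu2} C.-H. Wu, D. G. Down, and M. E. Lewis, ``Heuristics for allocation of reconfigurable resources in a serial line with reliability considerations,'' \emph{IIE Trans.}, vol. 40, 2008.
\bibitem{PORL} D. G. Pandelis, ``Optimal stochastic scheduling of two interconnected queues with varying service rates,'' \emph{Oper. Res. Lett.}, vol. 36, 2008.
\bibitem{PP2} I. Papachristos and D. G. Pandelis, ``Optimal server assignment in a two-stage tandem queueing system,'' \emph{Oper. Res. Lett.}, vol. 48, 2020.
\bibitem{RVW} Z. Rosberg, P. Varaiya, and J. Walrand, ``Optimal control of service in tandem queues,'' \emph{IEEE Trans. Autom. Control}, vol. 27, 1982.
\bibitem{Hajek} B. Hajek, ``Optimal control of two interacting service stations,'' \emph{IEEE Trans. Autom. Control}, vol. 29, 1984.
\bibitem{WS} R. R. Weber and S. Stidham, ``Optimal control of service rates in networks of queues,'' \emph{Adv. Appl. Probab.}, vol. 19, 1987.
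\bibitem{Koole} G. Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol. 1, 2006.
\bibitem{Serfozo} R. F. Serfozo, ``An equivalence between continuous and discrete time Markov decision processes,'' \emph{Oper. Res.}, vol. 27, 1979.
\bibitem{Sennott} L. I. Sennott, \emph{Stochastic Dynamic Programming and the Control of Queueing Systems}. New York: Wiley, 1999.
\bibitem{FT} P. Favati and F. Tardella, ``Convexity in nonlinear integer programming,'' \emph{Ricerca Operativa}, vol. 53, 1990.
\end{thebibliography}
\end{document}
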